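\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}

\newcommand\R{\mathbb{R}}
\newcommand\Z{\mathbb{Z}}
\newcommand\sA{\mathscr{A}}
\newcommand\sB{\mathscr{B}}
\newcommand\sK{\mathscr{K}}
\newcommand\sL{\mathscr{L}}
\newcommand\wS{\widetilde{S}}
\newcommand\ep{\varepsilon}
\newcommand\la{\lambda}
\newcommand\smat[4]{\left(\begin{smallmatrix}#1&#2\\#3&#4\end{smallmatrix}\right)}
\DeclareMathOperator\pr{pr}
\DeclareMathOperator\tr{tr}
\DeclareMathOperator\im{im}
\DeclareMathOperator\ord{ord}
\DeclareMathOperator\conv{conv}
\DeclareMathOperator\relint{relint}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{Thm}[equation]{Theorem}
\newtheorem{Prop}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\newtheorem{Lemma}[equation]{Lemma}
\theoremstyle{definition}
\newtheorem{Def}[equation]{Definition}
\newtheorem{Ex}[equation]{Example}
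\newtheorem{Rems}[equation]{Remarks}

\begin{document}
\title[Unbounded variables in semidefinite representations]{On unbounded variables in semidefinite representations of non-closed sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A projection of a spectrahedron can be bounded without being closed, but only if some of the auxiliary variables are unbounded. Netzer gave several constructions for non-closed semidefinite representable sets. We show that everything they produce from compact semidefinite representable sets has a representation with at most one unbounded variable. In contrast, for every $N$ we give a bounded semidefinite representable subset of $\R^7$ whose representations, of whatever size, all have at least $N$ unbounded variables. These sets all have the same closure. Using sets of growing dimension, we also show that Netzer's constructions do not generate all bounded semidefinite representable sets from the compact ones, even if any finite number of further bounded ones are allowed as building blocks.
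\end{abstract}

\maketitle

\section{Introduction}

A \emph{linear matrix polynomial} is an affine map with values in a space of real symmetric matrices. A \emph{semidefinite representation} of a set $K\subseteq\R^n$ consists of linear matrix polynomials $\sA_1,\ldots,\sA_p$ such that $K$ is the image of the \emph{spectrahedron}
$$\wS=\{(x,y)\in\R^n\times\R^m\mid \sA_1(x,y)\succeq0,\ldots,\sA_p(x,y)\succeq 0\}$$
under the projection $\pr(x,y)=x$. Such a representation turns linear optimization over $K$ into a semidefinite program. Although $\wS$ is closed, $K$ need not be. For instance, the conditions $x\le1$ and $\smat x11y\succeq0$ represent the interval $(0,1]$.

We call an auxiliary variable $y_j$ \emph{unbounded} if it is unbounded as a function on $\wS$. For a bounded semidefinite representable set $K$ we define two numbers:
\begin{itemize}
\item $u(K)$ is the least number of unbounded variables in a representation of $K$;
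\item $u_*(K)$ is the least $k$ such that $K$ has a representation in which each single $\sA_i$ involves at most $k$ unbounded variables.
\end{itemize}
There is no restriction on the size or number of the matrices, or on the number of bounded variables. Clearly $u_*(K)\le u(K)$, and both numbers are positive if $K$ is not closed. The following earlier work is relevant here.

(i) Netzer \cite{Ne} proved that semidefinite representability survives the removal of a face and the passage to the relative interior. His main theorem treats, for representable sets $T\subseteq S$, the union $(T\looparrowleft S)$ of the relative interiors of those faces of $S$ that meet $T$. It rests on expressing an inclusion of kernels by means of one large parameter $\la$. Convex hulls of finite unions are treated by Netzer and Sinn \cite{NS}.

(ii) Scheiderer \cite{S1} proved that all convex semialgebraic sets in the plane are semidefinite representable, using Netzer's theorem to get from closed sets to arbitrary ones. In higher dimension there are convex semialgebraic sets without any representation, see Scheiderer \cite{S2} and Bodirsky, Kummer and Thom \cite{BKT}.

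(iii) There are lower bounds for the total size of a representation, see Gouveia, Parrilo and Thomas \cite{GPT}, and for the size of its largest matrix, see Averkov \cite{Av}. The number $u_*$ is modelled on Averkov's semidefinite extension degree. Such bounds do not control $u$ or $u_*$, which vanish on all compact representable sets.

(iv) Pataki \cite{Pa} and Jiang and Sturmfels \cite{JS} describe the projections of the positive semidefinite cone that are not closed. Pataki and Touzov \cite{PT} show that a strictly feasible linear matrix inequality has a hierarchy of large variables, whose length is the singularity degree of a dual system. These results concern a given system, up to invertible linear reformulations. They leave open whether another representation of the same set behaves better.

It is thus natural to ask whether Netzer's constructions account for all bounded non-closed representable sets, once the compact ones are given. We know of no earlier lower bound for $u$ beyond the trivial one. In Section \ref{one} we show that these constructions, iterated in any way, lead from compact sets only to sets with $u\le1$. Our main result is Theorem \ref{main}. It shows first that $u\geq 2$ for the representable set
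$$\{(q,r)\mid q \text{ a nonnegative monic quartic with all real zeros}\le r\}\cap[-6,6]^5 .$$
It then gives sets in $\R^7$, all with the same closure, for which $u$ is arbitrarily large. The bound for these sets is sharp up to a constant factor. Finally, it gives sets of growing dimension for which $u_*$ is arbitrarily large. It follows that no finite supply of further bounded building blocks makes the constructions complete. We begin with some lemmas.

\section{Lemmas on linear matrix inequalities and sums of squares}

The first two lemmas are known. We write $A^\dagger$ for the pseudoinverse of $A$ and $\|\cdot\|$ for the Euclidean norm of vectors and matrices.

\begin{Lemma}[{Albert \cite{Al}, see \cite[Proposition 2.6]{Ne}}]\label{albert}
Let $A$ be symmetric. There is some $\la\in\R$ with $\smat A{B^t}B{\la I}\succeq0$ if and only if $A\succeq0$ and $\ker A\subseteq\ker B$. If $B=c^t$ is a single row, the inclusion means $c\in\im A$, and the least such $\la$ is $c^tA^\dagger c$.
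\end{Lemma}

The equivalence remains true with $D+\la I$ in place of $\la I$, for any symmetric $D$, since $-\|D\|I\preceq D\preceq\|D\|I$.

\begin{Lemma}\label{cert}
Let $S=\{\sA\succeq0\}$ be a spectrahedron, $H$ an affine subspace meeting $S$, and $\ell$ an affine function that is nonnegative on $S\cap H$. Then $\ell=\tr(Q\sA)+c$ on $S\cap H$, for some $Q\succeq 0$ and $c\geq0$. If $\sA$ has the constant $1$ as a diagonal block, one can take $c=0$.
\end{Lemma}
\begin{proof}
Let $E$ be the affine hull of $S\cap H$ and $v_0\in\relint(S\cap H)$. Then $\ker\sA(v_0)\subseteq\ker\sA(v)$ for all $v\in S\cap H$, hence for all $v\in E$. So the compression of $\sA$ to $\im\sA(v_0)$ defines $S\cap H$ inside $E$, and it is positive definite at $v_0$. Now apply strong duality for strictly feasible semidefinite programs \cite{BN}. The last statement is clear.
\end{proof}

We use the following facts from \cite{BCR}. Surjective semialgebraic maps have semialgebraic sections. A semialgebraic function of one variable $w$ is analytic outside a finite set, and for small $w>0$ it is given by a Puiseux series. The lowest exponent in such a series, scalar or vector valued, is its \emph{order} $\ord$, with $\ord 0=\infty$. A \emph{Puiseux polynomial} is a finite sum $\sum c_\beta t^\beta$ with rational exponents. Distinct powers $t^\beta$ are linearly independent on $[1,2]$, so an identity of Puiseux polynomials on $[1,2]$ holds coefficientwise.

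\begin{Lemma}\label{scale}
Let $Z\colon(0,\delta)\to\R^{k\times k}$ be semialgebraic and let $U\subseteq\R^k$ be a subspace. Then $\Gamma=\{\ord(Zv)\mid v\in U\}\setminus\{\infty\}$ is finite. Suppose that $\tau_\nu\to0^+$, that $v_\nu\in U$, and that the functions $t\mapsto Z(\tau_\nu t)v_\nu$ are uniformly bounded on $[1,2]$. Then a subsequence of them converges on $[1,2]$ to a function $\sum_{\beta\in\Gamma}t^\beta c_\beta$ with $c_\beta\in\R^k$.
\end{Lemma}
\begin{proof}
The subspaces $\{v\in U\mid\ord(Zv)\geq\beta\}$ form a chain, so $\Gamma$ is finite. Choose a basis of $U$ adapted to this chain. Basis vectors $e$ with $Ze=0$ near $0$ can be ignored. For the others write $Z(w)e_j=w^{\beta_j}(\zeta_j+o(1))$ with $\beta_j=\ord(Ze_j)$. The vectors $\zeta_j$ belonging to the same exponent are linearly independent, because the basis is adapted. So the functions
$$\phi_{j\nu}(t)=\tau_\nu^{-\beta_j}Z(\tau_\nu t)e_j$$
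converge uniformly on $[1,2]$ to the linearly independent functions $t^{\beta_j}\zeta_j$. For large $\nu$ write $Z(\tau_\nu t)v_\nu=\sum_jc_{j\nu}\phi_{j\nu}(t)$. The coefficients are bounded, since otherwise we could normalize them and obtain in the limit a linear relation among the $t^{\beta_j}\zeta_j$. Pass to a subsequence on which they converge.
\end{proof}

The next lemma uses the idea behind Reznick's mediated sets \cite{Re}.

\begin{Lemma}\label{mediated}
Let $N\geq1$ and $\ep=2^{-N}$. If Puiseux polynomials $g_1,\ldots,g_r$ satisfy
$$g_1^2+\cdots+g_r^2=(1-\ep)t-t^{1+\ep}+\ep t^2,$$
then at least $N$ different exponents from $[\frac12,1)$ occur in them.
\end{Lemma}
\begin{proof}
Write $(g_1,\ldots,g_r)=\sum_{i=0}^et^{\beta_i}c_i$ with $\beta_0<\cdots<\beta_e$ and nonzero $c_i\in\R^r$. The lowest and highest terms give $\beta_0=\frac12$ and $\beta_e=1$. The exponent $1+\ep$ is of the form $\beta_j+\beta_l$ with $(j,l)\neq(0,0)$, so $\beta_1-\beta_0\le\ep$.

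For $0<i<e$, the coefficient of $t^{2\beta_i}$ on the right is not positive, while $\|c_i\|^2>0$. Hence $2\beta_i=\beta_j+\beta_l$ for some $j<i<l$, which implies $\beta_{i+1}-\beta_0\le2(\beta_i-\beta_0)$. Altogether $\frac12=\beta_e-\beta_0\le2^{e-1}\ep$, so $e\geq N$.
\end{proof}

\section{Sets with one unbounded variable}\label{one}

We first record that compact sets need no unbounded variables. This is essentially contained in the factorization theorem of \cite{GPT}.

\begin{Prop}\label{compact}
A bounded semidefinite representable set $K$ has $u(K)=0$ if and only if it is compact.
\end{Prop}
\begin{proof}
Only ``if'' needs a proof, and we may assume $K\neq\emptyset$. Write $\wS=\{\sA\succeq0\}$, where $\sA$ has a constant block $1$. The matrices $Q\succeq0$ for which $\tr(Q\sA)$ is bounded on $\wS$ form a convex cone. The image $U$ of an element of maximal rank contains the images of all others, and the compression $\sA'$ of $\sA$ to $U$ is bounded on $\wS$. Let $E$ be the affine hull of $\{(x,\sA'(x,y))\mid(x,y)\in\wS\}$. For large $c$, the projection of the spectrahedron
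$$S'=\{(x,Y)\in E\mid 0\preceq Y\preceq cI\}$$
contains $K$. Let $\ell$ be affine and nonnegative on $K$. By Lemma \ref{cert}, $\ell=\tr(Q\sA)$ on $\wS$ with $Q\succeq0$, and $\im Q\subseteq U$ because $\ell$ is bounded on $K$. So $\ell(x)=\tr(Q|_UY)$ on $E$, and $\ell\geq0$ on $S'$. As $K$ is closed and convex, $S'$ projects onto $K$. In particular $S'$ is compact.
\end{proof}

For $k\geq1$ let $\sK_k$ be the class of bounded semidefinite representable sets with $u_*\le k$. Items (iii) to (v) below cover the constructions of \cite{Ne}.

\begin{Prop}\label{ops}
If $S,T\in\sK_k$, then the following sets belong to $\sK_k$:
\begin{itemize}
\item[(i)] $S\times T$, $\varphi(S)$ and $S\cap\varphi^{-1}(T)$, for affine maps $\varphi$;
\item[(ii)] $\conv(S\cup T)$, if $S$ and $T$ lie in the same space;
\item[(iii)] $\{x\in S\mid\sA(x)\succeq0,\ \ker\sA(x)\subseteq\ker\sB(x)\}$, for a linear matrix polynomial $\sA$ and an affine matrix valued map $\sB$;
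\item[(iv)] $F$ and $S\setminus F$, for a face $F$ of $S$;
\item[(v)] $\relint(S)$, and $(T\looparrowleft S)$ if $T\subseteq S$.
\end{itemize}
\end{Prop}
\begin{proof}
We may assume that $S$ and $T$ are nonempty, and we use disjoint auxiliary variables for the two sets. The coordinates of a bounded set can be turned into auxiliary variables without creating unbounded ones. This gives (i). Item (iii) follows from Lemma \ref{albert}.

For (ii), add redundant inequalities $-c\le v\le c$ to the representation of $T$, for all coordinates and all bounded auxiliary variables $v$. Then homogenize with a new variable $t\in[0,1]$. The result represents $\{(tz,t)\mid z\in T,\ 0\le t\le1\}$, and bounded variables stay bounded. Doing the same for $S$ and using (i), we obtain
$$\conv(S\cup T)=\{tz+(1-t)x'\mid z\in T,\ x'\in S,\ 0\le t\le1\}.$$
By \cite[Lemma 2.5]{Ne}, a point $x\in S$ lies in $(T\looparrowleft S)$ if and only if $x+\delta(x-z)\in S$ for some $z\in T$ and $\delta>0$. So $(T\looparrowleft S)$ is given by the same formula with $t>0$, that is, with the additional inequality $\smat t11\la\succeq0$. Since $\relint(S)=(\{z\}\looparrowleft S)$ for $z\in\relint(S)$, this proves (v).

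For (iv), note that $F$ is the intersection of $S$ with the affine hull of $F$. The preimage $\widetilde F$ of $F$ is a face of the spectrahedron $\wS$ that represents $S$. Let $\Pi_i$ be the orthogonal projection onto the kernel of $\sA_i$ at a relative interior point of $\widetilde F$. By \cite{RG}, $\widetilde F$ is the common zero set in $\wS$ of the nonnegative functions $\tr(\Pi_i\sA_i)$. So we remove $F$ by adding the separate inequalities
$$0\le t_i\le1,\qquad t_i\le\tr(\Pi_i\sA_i),\qquad\begin{pmatrix}\sum_it_i&1\\1&\la\end{pmatrix}\succeq0 .$$
Each of them involves at most $k$ unbounded variables.
\end{proof}

The class $\sK_1$ has several descriptions. For one of them, join the $\sA_i$ of a representation into one block diagonal matrix, and consider the span of the coefficient matrices of $y_1,\ldots,y_m$. As long as this space contains a nonzero positive semidefinite matrix, take one of maximal rank and compress the space to its kernel. We call the number of steps the \emph{singularity degree} of the representation. It is Sturm's singularity degree \cite{St} of the dual system, as used in \cite{PT}.

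\begin{Prop}\label{normal}
For a nonempty bounded semidefinite representable set $K$, the following are equivalent:
\begin{itemize}
\item[(i)] $u(K)\le1$;
\item[(ii)] $u_*(K)\le1$;
\item[(iii)] $K=\pr\{v\mid P(v)\succeq0,\ c(v)\in\im P(v)\}$, where the linear matrix polynomial $P$ defines a compact spectrahedron and $c$ is affine;
\item[(iv)] $K$ has a representation of singularity degree at most $1$.
\end{itemize}
\end{Prop}
\begin{proof}
Assume (iii). By Lemma \ref{albert}, $\smat Pc{c^t}\la\succeq0$ represents $K$, so (i) holds. Since $\{P\succeq0\}$ has no recession direction, the only positive semidefinite combinations of the auxiliary coefficient matrices come from $\la$, and none is left after one compression. So (iv) holds as well. Clearly (i) implies (ii).

Assume (ii). Let $v$ consist of $x$ and the bounded variables. Join all inequalities that involve the same unbounded variable $\la_j$ into one, say $M_j(v)+\la_jB_j\succeq0$. Dividing by $|\la_j|$ and letting $|\la_j|\to\infty$ in $\wS$ shows that $B_j$ is semidefinite. After a sign change and a congruence we have
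$$B_j=\begin{pmatrix}0&0\\0&I\end{pmatrix},\qquad M_j=\begin{pmatrix}P_j&C_j^t\\C_j&D_j\end{pmatrix}.$$
By Lemma \ref{albert}, a suitable $\la_j$ exists if and only if $P_j(v)\succeq0$ and all rows of $C_j(v)$ lie in $\im P_j(v)$. Let $P$ be the direct sum of enough copies of the $P_j$, of the inequalities without unbounded variables, and of a large box for $v$. Stacking the rows of the $C_j$ and padding with zeros gives $c$ as in (iii).

Assume (iv). After a congruence, the representation is $\smat{P_0}{C^t}CD\succeq0$, the span of the auxiliary coefficient matrices contains $\smat000I$, and the corresponding span for $P_0$ contains no nonzero positive semidefinite matrix. As before, $K$ is the projection of the set where $P_0\succeq0$ and $c_1\in\im P_1$. Here $P_1$ is a direct sum of copies of $P_0$, and $c_1$ consists of the rows of $C$. Change coordinates to $y=(y',y'')$, so that $P_0$ does not involve $y''$ and the coefficient matrices of $y'$ in $P_0$ are linearly independent. Then $P_0\succeq0$ and a box for $x$ define a spectrahedron in the variables $v=(x,y')$. It has no recession direction and is thus compact. Write $c_1=c_2(v)+Wy''$. A suitable $y''$ exists if and only if
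$$c_2(v)\in\im P_1(v)+\im W=\im\bigl(P_1(v)+WW^t\bigr).$$
Taking direct sums again yields (iii).
\end{proof}

\begin{Cor}\label{netzer}
Every set obtained from compact semidefinite representable sets by finitely many operations from Proposition \ref{ops} satisfies $u\le1$.
\end{Cor}
\begin{proof}
Combine Propositions \ref{compact}, \ref{ops} and \ref{normal}.
\end{proof}

A single unbounded variable can also be made to grow slowly. For a representation of $K$ and $x\in K$ put
$$\rho(x)=\min\{\|y\|\mid(x,y)\in\wS\}.$$

\begin{Prop}\label{slow}
If $K\in\sK_1$, there is a semialgebraic function $\mu\colon K\to[1,\infty)$ with the following property: for every $\theta>0$, some representation of $K$ satisfies $\rho\le C_\theta\,\mu^\theta$ on $K$, with a constant $C_\theta$.
\end{Prop}
\begin{proof}
Take $P$ and $c$ as in Proposition \ref{normal}(iii). Choose a semialgebraic lift $v(x)$, and let $\mu(x)$ be the value of $1+c^tP^\dagger c$ at $v(x)$. With a new symmetric matrix variable $Y$ put
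$$P'=\begin{pmatrix}P&Y\\Y&I\end{pmatrix}\oplus Y,\qquad c'=0\oplus c .$$
Then $P'\succeq0$ means $Y\succeq0$ and $Y^2\preceq P$. This defines a compact spectrahedron and implies $\im Y\subseteq\im P$. Since $Y=P^{1/2}$ is allowed, $(P',c')$ again describes $K$ as in (iii). For this choice of $Y$,
$$c'^{\,t}P'^{\dagger}c'=c^t(P^\dagger)^{1/2}c\le\|c\|\,(c^tP^\dagger c)^{1/2},$$
and $\|c\|$ is bounded. Repeat the step $j$ times, where $2^{-j}\le\theta$, and apply Lemma \ref{albert}.
\end{proof}

\section{Sets with many unbounded variables}

Fix $d\geq 1$ and a tuple $\alpha$ of rational numbers $1=\alpha_1<\cdots<\alpha_d<\alpha_{d+1}=2$. Let $C_\alpha\subseteq\R^{d+1}$ be the closed convex cone generated by the points
$$\gamma(w)=(w^{\alpha_1},\ldots,w^{\alpha_{d+1}}),\qquad w>0 .$$
It contains $(0,\ldots,0,1)=\lim_{w\to\infty}w^{-2}\gamma(w)$.

\begin{Def}
Consider tuples $(q,z_1,\ldots,z_d)$ of real polynomials in one variable $X$, where $q$ is monic of degree $4$, $z_1=r-X$ for some $r\in\R$, and $\deg z_j\le1$ for all $j$. Their free coefficients identify them with points of $\R^{2d+3}$. Let $S_d$ be the set of tuples with $q\geq0$ on $\R$ and all coefficients in $[-6,6]$. Let $K_\alpha\subseteq S_d$ be the set of tuples with
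$$\bigl(z_1(s),\ldots,z_d(s),\tfrac12q''(s)\bigr)\in C_\alpha\quad\text{for every real zero $s$ of $q$}.$$
\end{Def}

For $\alpha=(1,2)$ the cone is the nonnegative quadrant, and $K_\alpha\subseteq\R^5$ is the set from the introduction.

\begin{Prop}\label{repr}
The set $K_\alpha$ is bounded and semidefinite representable, and its closure is $S_d$.
\end{Prop}
\begin{proof}
The set $S_d$ is compact. Moving $q$ slightly towards $X^4+1$ removes all real zeros, so $K_\alpha$ is dense in $S_d$.

A symmetric matrix polynomial in $X$ of degree at most $2e$ that is positive semidefinite on $\R$ has the form $G(X)^tG(X)$ with $\deg G\le e$, see \cite[Section 7]{CLR}. Via Gram matrices, positive semidefiniteness on $\R$ is therefore a semidefinite representable condition on its coefficients. This takes care of $q\geq0$. It also shows that the cone of all $c$ with $\sum_jc_jX^{2D\alpha_j}\geq0$ on $\R$ is representable, where $D$ is a common denominator of the $\alpha_j$. Its dual cone is $C_\alpha$, which is then representable by Lemma \ref{cert}. Write
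$$C_\alpha=\{\xi\mid\exists\eta\ \ \sL(\xi,\eta)\succeq0\}.$$

A point $(q,z)$ of $S_d$ lies in $K_\alpha$ if and only if there are a vector polynomial $\eta(X)$ of degree at most $1$ and a matrix polynomial $H(X)$ of degree at most $2$, positive semidefinite on $\R$, such that
\begin{equation}\label{diff}
\sL\bigl(z(X),\tfrac12q''(X),\eta(X)\bigr)-H(X)
\end{equation}
vanishes at the real zeros of $q$. Here ``if'' is clear. Conversely, $q$ has at most two distinct real zeros. So $\eta$ can be interpolated with the Lagrange polynomials of these zeros, and $H$ with their squares.

Each entry $g$ of \eqref{diff} has degree at most $2$ and depends affinely on all the data. It vanishes at the real zeros of $q$ if and only if there are $\la\in\R$ and a polynomial $h$ of degree at most $4$ with
$$\begin{pmatrix}h&g\\g&1\end{pmatrix}\succeq0\quad\text{and}\quad\begin{pmatrix}q&h\\h&\la(1+X^4)\end{pmatrix}\succeq0\quad\text{on }\R .$$
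Indeed, under these conditions $q(s)=0$ forces $h(s)=0$ and then $g(s)=0$. Conversely, if $g$ vanishes at the real zeros of $q$, then $g^4/(q\cdot(1+X^4))$ is bounded on $\R$, and we can take $h=g^2$. All conditions are now semidefinite representable.
\end{proof}

The lower bounds come from quartics with two nearby double zeros. For $a\geq0$ and $w>0$ with $a+w\le1$, let $x(a,w)$ be the point given by
$$q=(X-a)^2(X-a-w)^2,\qquad z_j=w^{\alpha_j-1}(a+w-X).$$
Its coefficients lie in $[-6,6]$, and
\begin{equation}\label{values}
\bigl(z(s),\tfrac12q''(s)\bigr)=\begin{cases}\gamma(w)&\text{for }s=a,\\(0,\ldots,0,w^2)&\text{for }s=a+w.\end{cases}
\end{equation}
So $x(a,w)\in K_\alpha$. The point lies in two of the faces $K_\alpha\cap\{q(s)=0\}$, and we will compare the dual certificates for these two faces.

Turning a representation into sums of squares follows \cite{GPT} and \cite{S2}, and working at a generic point follows \cite{S2}. Sums of squares with rational exponents are used in \cite{BKT}. The new ingredient is part (i) of the next proposition, by which each exponent in $[\frac12,1)$ costs one unbounded variable.

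\begin{Prop}\label{key}
Let $\sA_1,\ldots,\sA_p$ be any representation of $K_\alpha$. There are finite sets $\Gamma_1,\ldots,\Gamma_p\subseteq[\frac12,1)$ with the following properties.
\begin{itemize}
\item[(i)] For each $I\subseteq\{1,\ldots,p\}$, at least $|\bigcup_{i\in I}\Gamma_i|$ different unbounded variables occur in the $\sA_i$ with $i\in I$.
\item[(ii)] Every $f=\sum_{j=1}^{d+1}c_jt^{\alpha_j}$ that is nonnegative for $t>0$ is a sum of squares of Puiseux polynomials, each of which has all its exponents in one of the sets $\Gamma_i\cup\{1\}$.
\end{itemize}
Moreover, for all but finitely many $a\in(0,1)$ there is some $c>0$ with
\begin{equation}\label{growth}
\rho(x(a,w))\geq c/w\quad\text{for all small }w>0 .
\end{equation}
\end{Prop}
\begin{proof}
We may assume that the constant $1$ is among the $\sA_i$. Indeed, by (i) it contributes an empty set $\Gamma_i$, which can be dropped afterwards. Let $y(a,w)$ be the lift of $x(a,w)$ of least norm, and put
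$$M_i(a,w)=\sA_i\bigl(x(a,w),y(a,w)\bigr),\qquad Z_i(a,w)=M_i(a,w)^{1/2}.$$
These maps are semialgebraic. For $s\in(0,1)$ consider the subspace
$$U_i(s)=\{v\mid Z_i(s-w,w)\,v=O(w)\text{ as }w\to0^+\},$$
and let $V_i(s)$ be the orthogonal projection onto it. The definition is first order, so $V_i$ is semialgebraic. We can also choose a semialgebraic function $\kappa(s)\geq1/s$ with
$$\|Z_i(s-w,w)V_i(s)\|\le\kappa(s)\,w\quad\text{for all $i$ and }0<w<1/\kappa(s).$$
Fix a point $a\in(0,1)$ near which $\kappa$ and all $V_i$ are analytic. This excludes only finitely many points. Since $\kappa$ is bounded near $a$, we may insert $s=a+w$ for small $w$, and get
\begin{equation}\label{small}
Z_i(a,w)V_i(a+w)=O(w).
\end{equation}
Taking orders with respect to $w$, define
$$\Gamma_i=\{\ord(Z_i(a,w)v)\mid v\in U_i(a)\}\cap[\tfrac12,1).$$

We prove (i). Let $J$ index the unbounded variables that occur in the $\sA_i$ with $i\in I$. Inside the field of Puiseux series, let $E$ be the span of the $y_j(a,w)$, $j\in J$, over the field $\R((w))$ of Laurent series. Then $\dim E\le|J|$.

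Let $i\in I$ and $\beta\in\Gamma_i$, and let $v\in U_i(a)$ realize the order $\beta$. The vector
$$b(w)=\frac{V_i(a)v-V_i(a+w)v}{w}$$
is analytic at $w=0$. Since $v=V_i(a)v$, equation \eqref{small} gives
$$Z_i(a,w)v=w\,Z_i(a,w)b(w)+O(w).$$
As $\beta<1$, the vector $Z_i(a,w)b(w)$ has order $\beta-1$. Hence
\begin{equation}\label{pole}
\ord\bigl(b(w)^tM_i(a,w)b(w)\bigr)=2\beta-2\in[-1,0).
\end{equation}
On the other hand, let $B_{ij}$ be the coefficient matrix of $y_j$ in $\sA_i$. All variables in $\sA_i$ other than the $y_j$ with $j\in J$ are bounded on $\wS$, so
$$b(w)^tM_i(a,w)b(w)=\sum_{j\in J}\bigl(b(w)^tB_{ij}b(w)\bigr)\,y_j(a,w)+O(1).$$
The sum on the right is thus an element of $E$ of order $2\beta-2$. For different $\beta\in\bigcup_{i\in I}\Gamma_i$ these orders are incongruent modulo $\Z$. Series with pairwise incongruent orders are linearly independent over $\R((w))$, since the nonzero terms of a linear combination have pairwise different orders. This proves (i).

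We prove (ii). For $\tau>0$, the linear form $\xi\mapsto\sum_jc_j\tau^{-\alpha_j}\xi_j$ takes the value $f(w/\tau)\geq0$ at $\gamma(w)$, so it is nonnegative on $C_\alpha$. Hence the affine function
$$\ell_\tau(q,z)=\sum_{j=1}^dc_j\tau^{-\alpha_j}z_j(a)+c_{d+1}\tau^{-2}\cdot\tfrac12q''(a)$$
is nonnegative on $\wS\cap\{q(a)=0\}$. By Lemma \ref{cert} there are square matrices $R_{i\tau}$ with $\ell_\tau=\sum_i\tr(R_{i\tau}^t\sA_iR_{i\tau})$ on this set. The set contains the lifts of both $x(a-w,w)$ and $x(a,w)$. Evaluating at the former and using \eqref{values}, we find
$$\sum_i\|Z_i(a-w,w)R_{i\tau}\|^2=c_{d+1}\tau^{-2}w^2\qquad(0<w\le a).$$
So for each $\tau$ the columns of $R_{i\tau}$ belong to $U_i(a)$. Evaluating at the latter with $w=\tau t$, we find for small $\tau$
$$\sum_i\|Z_i(a,\tau t)R_{i\tau}\|^2=f(t)\qquad(1\le t\le2).$$
The right side does not depend on $\tau$. So Lemma \ref{scale} applies to each column, with $U=U_i(a)$, along a sequence $\tau\to0$. In the limit, $f$ is a sum of squares of Puiseux polynomials, each with exponents in $\{\ord(Z_i(a,w)v)\mid v\in U_i(a)\}$ for a single $i$. Lowest and highest terms cannot cancel in a sum of squares, so only exponents in $[\frac12,1]$ occur. This proves (ii).

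Finally, (ii) for $f=t$ shows that $\frac12\in\Gamma_i$ for some $i$. For $\beta=\frac12$ the function in \eqref{pole} has order $-1$, and it is $O(1+\|y(a,w)\|)$. This gives \eqref{growth}.
\end{proof}

We can now prove the main result.

\begin{Thm}\label{main}
The bounded semidefinite representable sets $K_\alpha$ have the following properties.
\begin{itemize}
\item[(i)] For every $\alpha$ one has $u(K_\alpha)\geq u_*(K_\alpha)\geq2$. This applies in particular to $K_{(1,2)}\subseteq\R^5$.
\item[(ii)] For $N\geq1$ and $\alpha=(1,1+2^{-N},2)$, the set $K_\alpha\subseteq\R^7$ has closure $S_2$, and
$$N\le u(K_\alpha)\le CN$$
with an absolute constant $C$.
\item[(iii)] For $k\geq1$ and $\alpha=(1,1+\frac1{2k},1+\frac2{2k},\ldots,2)$, the set $K_\alpha\subseteq\R^{4k+3}$ satisfies $u_*(K_\alpha)\geq k$.
\end{itemize}
\end{Thm}
\begin{proof}
(i) Suppose $K_\alpha\in\sK_1$, and take $\mu$ from Proposition \ref{slow}. The semialgebraic function $\mu(x(a,w))$ satisfies a nontrivial polynomial equation $\Phi(a,w,\mu)=0$, say of degree $D$. For all but finitely many $a$ the polynomial $\Phi(a,\cdot,\cdot)$ is nonzero, and Cauchy's bound for roots gives $\mu(x(a,w))=O(w^{-D})$. With $\theta=1/(2D)$ we obtain a representation that has $\rho(x(a,w))=O(w^{-1/2})$ for all these $a$. This contradicts \eqref{growth}.

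(ii) Put $\ep=2^{-N}$. The function $f=(1-\ep)t-t^{1+\ep}+\ep t^2$ is nonnegative, by the weighted inequality of arithmetic and geometric means. For any representation, Proposition \ref{key}(ii) and Lemma \ref{mediated} give $|\Gamma_1\cup\cdots\cup\Gamma_p|\geq N$. By Proposition \ref{key}(i) there are at least $N$ unbounded variables.

For the upper bound, note that $C_\alpha=\{\xi\in\R^3_{\geq0}\mid\xi_2\le\xi_1^{1-\ep}\xi_3^\ep\}$. This cone has the standard representation \cite{BN}
$$\xi_2\geq0,\qquad\begin{pmatrix}\xi_1&\eta_j\\\eta_j&\eta_{j-1}\end{pmatrix}\succeq0\quad(1\le j\le N),$$
where $\eta_0=\xi_3$ and $\eta_N=\xi_2$. The proof of Proposition \ref{repr}, applied block by block, then uses $O(N)$ auxiliary variables altogether.

(iii) Apply Proposition \ref{key}(ii) to $f=t\prod_{j=1}^k(t^{1/(2k)}-j)^2$. Let $g^2$ be one of the nonzero squares, with the exponents of $g$ in $\Gamma_i\cup\{1\}$. Then $g$ vanishes at the $k$ positive zeros of $f$. By Descartes' rule of signs it has at least $k+1$ terms, so $|\Gamma_i|\geq k$. By Proposition \ref{key}(i), at least $k$ unbounded variables occur in $\sA_i$.
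\end{proof}

By Corollary \ref{netzer}, already $K_{(1,2)}$ cannot be built from compact semidefinite representable sets with Netzer's constructions. Adding it as a new building block does not close the gap:

\begin{Cor}
Let $G_1,\ldots,G_r$ be bounded semidefinite representable sets. Then there is a bounded semidefinite representable set that cannot be obtained from $G_1,\ldots,G_r$ and compact semidefinite representable sets by finitely many operations from Proposition \ref{ops}, no matter how often each set is used.
\end{Cor}
\begin{proof}
Choose $k\geq1$ with $G_1,\ldots,G_r\in\sK_k$. By Propositions \ref{compact} and \ref{ops}, all sets obtained in this way lie in $\sK_k$. Theorem \ref{main}(iii) provides a set outside $\sK_k$.
\end{proof}

\begin{Rems}
\begin{itemize}
\item[(i)] At the price of one more dimension, the common closure can be made a spectrahedron. Replace $q$ by a positive semidefinite Gram matrix with respect to $1,X,X^2$. The preimage of $S_d$ is then a compact spectrahedron. The preimage of $K_\alpha$ is a dense representable subset of it, and it inherits the lower bounds because it is bounded and projects onto $K_\alpha$. So deleting boundary points from one fixed compact spectrahedron in $\R^8$ produces representable sets with arbitrarily large $u$.

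\item[(ii)] By Proposition \ref{normal} and Theorem \ref{main}(i), every representation of $K_\alpha$ has singularity degree at least $2$. No representable set forces a larger value, if strict feasibility is not required. Indeed, $\sA\succeq0$ can be replaced by $(\sA+tI)\oplus\smat0tt\la\succeq0$, and here the compression stops after at most two steps. So the singularity degree does not detect the growth of $u$.

\item[(iii)] We do not know whether the dimensions $5$ and $7$ in Theorem \ref{main} are the smallest possible, or whether $u_*$ can be arbitrarily large in a fixed dimension.
\end{itemize}
\end{Rems}

\begin{Ex}
For $K_{(1,2)}$, the obvious certificate for ``all real zeros of $q$ are at most $r$'' is a nonnegative quadratic polynomial that agrees with $r-X$ at these zeros. At the point $x(a,w)$ the only such polynomial is $(a+w-X)^2/w$. By \eqref{growth}, no other representation avoids this pole, apart from finitely many values of $a$. This is so although $x(a,w)$ converges to the point $((X-a)^4,a-X)$, which itself belongs to $K_{(1,2)}$.
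\end{Ex}

\begin{Ex}
Let $\alpha=(1,1+2^{-N},2)$. As $w\to0$, the point $x(a,w)$ tends to $((X-a)^4,a-X,0)\in K_\alpha$, and its distance $\delta$ from this limit has order $2^{-N}$ in $w$. So in every representation of $K_\alpha\subseteq\R^7$, and for all but finitely many $a$, the lifts along this arc grow at least like $\delta^{-2^N}$. Yet the proof of Theorem \ref{main}(ii) gives a representation of total size $O(N)$. For a set built from compact ones by Netzer's constructions, Proposition \ref{slow} makes the exponent along any given semialgebraic arc as small as we like.
\end{Ex}

\end{document}
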